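# Relative Entropy Regularization in Monte-Carlo Tree Search Converges at a Stretched-Exponential Rate under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

RENTS is the tree search of Dam et al. (2022) that penalizes, at each node, the relative entropy to the previous regularized policy. Its published guarantee is a failure probability that is exponential in the number $n$ of simulations, up to logarithmic factors. We determine the true rate, up to constants in the exponent, on every finite complete tree with deterministic transitions, distinct leaf means and Gaussian evaluations. The root value misses the optimum by more than a small fixed tolerance with probability
$$\exp\big\{-\Theta\big((n/\log^{\kappa}n)^{2/3}\big)\big\}.$$
The integer $\kappa$ measures how far from its own path a poor policy can hide all its improving actions. The published guarantee therefore fails for RENTS, and no exploration schedule raises the exponent $2/3$. In the same setting, the published regret and error bounds can be improved: the regret has no linear term, and the value has no asymptotic bias. Finally, we replace relative entropy by the $\alpha$-divergence to the previous policy and find a phase transition at $\alpha=1$. For $0<\alpha<1$ the worst-case rate at depth $D$ is $\exp\{-\Theta(n/\log^{D+1}n)\}$, and for $\alpha>1$ the search is inconsistent.

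## 1 Introduction

Convex regularization gives Monte-Carlo Tree Search (MCTS) both a backup operator and a tree policy. Dam et al. (2021, 2022) develop this idea for general regularizers, with a sampling strategy called E3W. For sub-Gaussian evaluations, they state two convergence results (Dam et al., 2022, Theorems 8 and 9). A fixed error in the root value has probability at most $C\exp(-cn/\log^2n)$, and a wrong root action has probability at most $Cn\exp(-cn/\log^3n)$.

One of their algorithms, RENTS, has a regularizer that depends on the data: the relative entropy to the previous policy. Its policy thus depends on every estimate that a node has ever held, including estimates that were corrected long ago. We ask what this memory costs and what it gains. Our setting is a finite tree with deterministic transitions, distinct leaf means and noise that is unbounded below. It includes the Synthetic Tree benchmark on which RENTS was tested.

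First, we prove matching upper and lower bounds on the convergence rate for every such tree. Under Gaussian noise the exponent is $n^{2/3}$, up to a power of $\log n$ that we compute from the tree. To see why, suppose that the best action first returns $-M$ and is then not tried for $T$ visits. This has probability about $\exp(-M^2-T/\log T)$. The outlier enters the policy $T$ times, so recovery takes about $MT$ visits. Optimizing subject to $MT\approx n$ gives the exponent. The harder direction is to show that no interaction between the levels of a tree produces a likelier failure than the ones we construct.

Second, we show that memory removes the usual price of regularization. At any fixed temperature, RENTS estimates the unregularized optimal value with the asymptotic variance of an oracle that knows the best leaf. Its regret is that of its forced exploration plus a constant.

Finally, we study the $\alpha$-divergence to the previous policy, of which RENTS is the case $\alpha=1$. Every $\alpha\in(0,1)$ keeps both advantages and restores a nearly exponential rate. Every $\alpha>1$ can converge to any leaf.

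## 2 Related Work

**Regularized tree search.** Xiao et al. (2019) introduce maximum entropy search, which Dam et al. (2021, 2022) extend to other regularizers. Painter et al. (2023) show that maximum entropy search can converge to a wrong action, and they propose consistent alternatives. They include RENTS as an empirical baseline. We know of no earlier analysis of RENTS that follows the evolution of its reference policy.

**Regularization towards the previous policy.** Relative entropy updates sum all past action values. Azar et al. (2012) and Vieillard et al. (2020) use this fact to show that errors average out in approximate dynamic programming, and we use the same identity. In MCTS the summands are running means that are refreshed at random times, so one error can be counted many times. The $\alpha$-divergence policy update is due to Belousov and Peters (2019).

**Lower bounds.** Unlucky early rewards drive the bandit lower bounds of Cesa-Bianchi et al. (2017) and Fan and Glynn (2021). There the estimate of the best arm stays wrong, whereas RENTS fails after all leaf estimates have become accurate. Our worst-case tree is a version of the chain of Coquelin and Munos (2007); see also Orseau and Munos (2024). The balance between one large value and a long occupation time is familiar from random walks in random scenery (Gantert et al., 2006). Counting steps off the path of play is an idea from learning in games (Fudenberg and Levine, 2006).

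## 3 Preliminaries

### 3.1 Trees and Evaluations

Consider a complete tree of depth $D\ge1$ with $K\ge2$ actions at each internal node. Action $a$ leads from $s$ to the child $sa$. Leaf $\ell$ has mean $\mu_\ell$. We write $v(s)$ for the largest leaf mean below $s$, and $v^*$ for this value at the root.

A leaf supplies i.i.d. evaluations $X_{\ell,0},X_{\ell,1},\dots$ with mean $\mu_\ell$. An internal node other than the root supplies one evaluation $X_{s,0}$, such as a rollout return. All evaluations are independent.

**Assumption 1.** *The leaf means are distinct. There are $\beta\ge1$ and $c,C>0$ such that every evaluation $X$ satisfies, for all large $x$,*
$$\mathbb P(|X|>x)\le e^{-cx^\beta},\qquad \mathbb P(X<-x)\ge e^{-Cx^\beta}.$$

Gaussian leaves with random rollouts have $\beta=2$, and exponential tails have $\beta=1$. Bounded evaluations are excluded by the second inequality, which only the lower bounds use. Assumption 1 is in force throughout. Constants $c,C>0$ may change from line to line. They may depend on the tree, the noise and the parameters, but not on $n$.

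### 3.2 $\alpha$-divergence

For $\alpha>0$, let
$$D_\alpha(\pi\|\rho)=\sum_a\rho(a)f_\alpha\Big(\frac{\pi(a)}{\rho(a)}\Big),\qquad f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}.$$
The limit $\alpha=1$ is the relative entropy. For $\alpha\ge1$ the divergence is infinite if $\pi$ puts mass where $\rho$ does not.

### 3.3 Regularized Backup and Tree Policy

A node has value $0$ until it is first reached. The first simulation to reach a non-root node $s$ stops there and sets its value to $V_0(s)=X_{s,0}$. Later arrivals are called *visits*, and every simulation is a visit to the root. We write $V_k(s)$ for the value after $k$ visits, and $V_n$ for the root value after $n$ simulations.

At a leaf, $V_k(\ell)$ is the mean of $X_{\ell,0},\dots,X_{\ell,k}$. An internal node keeps a regularized policy, starting from the uniform policy $\rho_0$. On visit $k$ it draws an action $a_k$ from the E3W policy
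$$\pi_k=(1-\lambda_k)\rho_{k-1}+\frac{\lambda_k}{K},\qquad \lambda_k=\min\Big\{1,\frac{\epsilon K}{\log(k+1)}\Big\}.\tag{1}$$
When the simulation returns, let $q_k$ be the vector of the children's current values, with $q_0=0$. The node sets
$$V_k(s)=\max_\pi\big\{\langle\pi,q_k\rangle-\tau D_\alpha(\pi\|\rho_{k-1})\big\}\tag{2}$$
and takes $\rho_k$ to be the maximizer. The parameters $\tau,\epsilon>0$ are fixed. For $\alpha=1$ we obtain RENTS (Dam et al., 2022, Table 1):
$$V_k(s)=\tau\log\sum_a\rho_{k-1}(a)e^{q_k(a)/\tau},\qquad \rho_k(a)=\rho_{k-1}(a)\,e^{(q_k(a)-V_k(s))/\tau}.\tag{3}$$

We read the previous policy in that table as the previous maximizer. Variants with another reference, such as the mixture (1), are not covered. We omit discounting, which amounts to rescaling the values and the temperature at each depth.

## 4 Relative Entropy Regularization in MCTS

This section defines the quantity that governs the rate and then states the results for RENTS. All proofs are in the appendices.

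### 4.1 Stable Policies

A deterministic policy $\psi$ selects one action at every internal node. Let $v^\psi(s)$ be the mean of the leaf that it reaches from $s$. The *value* of $\psi$ is $v^\psi$ at the root.

An edge $(s,a)$ is *improving* if $v^\psi(sa)>v^\psi(s)$. Its *distance* is the number of edges not selected by $\psi$ on the path from the root to $sa$. We call $\psi$ **$j$-stable** if it has no improving edge at distance $j$ or less. Every policy is $0$-stable, and every $D$-stable policy is optimal.

A tolerance $\xi>0$ is *admissible* if $v^*-\xi$ exceeds the smallest leaf mean and is not itself a leaf mean. For such $\xi$, define
$$\kappa=\min\{j:\text{every $j$-stable policy has value greater than }v^*-\xi\}\in\{1,\dots,D\}.$$
Lemma 6 gives a recursion that computes $\kappa$.

The largest value of $\kappa$ occurs on *chains*. Let $s_0,\dots,s_D$ be the path to the best leaf, and let $m_i$ be the best mean among the leaves that branch off at $s_i$. The tree is a chain if $m_0>m_1>\dots>m_{D-1}$. Consider the policy that leaves the path at each $s_i$ towards $m_i$ and is optimal elsewhere. Its only improving edge is the last edge of the path, at distance $D$. Hence $\kappa=D$ whenever $\xi<v^*-m_0$.

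### 4.2 Convergence Rate

**Theorem 1.** *Let $\alpha=1$. For every tree satisfying Assumption 1, every admissible $\xi$ and all large $n$,*
$$\exp\Big\{-C\Big(\frac{n}{\log^\kappa n}\Big)^{\frac{\beta}{\beta+1}}\Big\}\le\mathbb P\big(|V_n-v^*|>\xi\big)\le\exp\Big\{-c\Big(\frac{n}{\log^\kappa n}\Big)^{\frac{\beta}{\beta+1}}\Big\}.$$

The same exponent governs the recommended action. Let $\hat a_n$ be a root action with the largest estimate $q_n(a)$, and let $a^*$ be the optimal root action.

**Theorem 2.** *Let $\alpha=1$. For every tree satisfying Assumption 1 and all large $n$,*
$$\mathbb P(\hat a_n\ne a^*)\le\exp\{-c(n/\log^Dn)^{\beta/(\beta+1)}\}.$$
*On every chain of depth $D\ge2$, the reverse inequality holds with another constant. This lower bound also holds for an action drawn from $\rho_n$.*

More exploration cannot raise the exponent.

**Theorem 3.** *Let $\alpha=1$, $D=1$, $K=2$ and $0<\xi<|\mu_1-\mu_2|$, under Assumption 1. Replace $\lambda_k$ in (1) by any number in $[0,1]$, possibly depending on the past. Then, for all large $n$,*
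$$\mathbb P(V_n<v^*-\xi)\ge\exp\{-Cn^{\beta/(\beta+1)}\}.$$

**Remarks.** Take $\beta=2$. Theorem 1 shows that $V_n\to v^*$, and that Theorem 8 of Dam et al. (2022) fails for RENTS with any deterministic target value, already on two arms. Theorem 2 shows that their Theorem 9 fails for RENTS at depth two.

The loss comes from the backup. By Lemma 3, all leaf estimates are accurate except with probability $\exp(-cn/\log^Dn)$. So even conditionally on the error in Theorem 1, they are accurate with probability tending to one.

### 4.3 Regret and Error Analysis

Let $\Delta_a$ be $v^*$ minus the optimal value of root action $a$, and let $R_n=\sum_{k\le n}\Delta_{a_k}$ be the pseudo-regret at the root. The relative entropy bounds of Dam et al. (2022) contain a regret term $nK/\tau$ and a regularization error proportional to $\tau$. Both can be removed.

**Theorem 4.** *Let $0<\alpha\le1$, let Assumption 1 hold, and let $\sigma_*^2$ be the variance at the best leaf. Then*
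$$\mathbb E[R_n]=\sum_a\Delta_a\sum_{k\le n}\frac{\lambda_k}{K}+O(1)\sim\frac{\epsilon n}{\log n}\sum_a\Delta_a,$$
*and $\sqrt n\,(V_n-v^*)$ converges in distribution to $\mathcal N(0,\sigma_*^2)$.*

## 5 $\alpha$-divergence in MCTS

The parameter $\alpha$ controls how much one outlier can change the policy. An action that trails by a large amount $M$ loses log-probability of order $\log M$ per visit if $\alpha<1$, and of order $M$ if $\alpha=1$. If $\alpha>1$, it loses all its probability. This gives three regimes, of which Theorem 1 describes the middle one.

**Theorem 5.** *Let Assumption 1 hold.*

*(a) If $0<\alpha<1$, then for every $\xi>0$ and all large $n$,*
$$\mathbb P(|V_n-v^*|>\xi)\le\exp\{-cn/\log^{D+1}n\}.$$

*(b) If $0<\alpha<1$, the reverse inequality holds, with another constant, on every chain with $v^*-m_{D-1}<\tau/(1-\alpha)$, for $\xi<v^*-m_0$.*

*(c) If $\alpha>1$, then $\mathbb P(V_n\to\mu_\ell)>0$ for every leaf $\ell$.*

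## 6 Conclusion

On the trees considered here, regularizing towards the previous policy with $0<\alpha\le1$ removes asymptotic bias and linear regret at a fixed temperature. With relative entropy, it also makes the search remember outliers. Under Gaussian noise this limits the error exponent to $(n/\log^\kappa n)^{2/3}$, with $\kappa$ determined by the stable policies of the tree. Any $\alpha\in(0,1)$ keeps the benefits and brings the exponent to within a power of $\log n$ of linear.

## Appendix A. Regularized Backups

We begin with two deterministic facts about the backup (Lemmas 1 and 2). Lemma 3 then collects all the probability estimates needed for the upper bounds.

Since $\sum_k\lambda_k=\infty$, an unending search visits every node infinitely often, almost surely. So $V_k(s)$ is defined for all $k$ and $s$. Leaves have height $0$. We write $L=\log n$, and $\Delta$ for the smallest difference between two leaf means. For a set $S$ of actions, $\rho(S)$ denotes its mass.

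Define $r(y)=[1+(\alpha-1)y]_+^{1/(\alpha-1)}$, with $r(y)=e^y$ for $\alpha=1$. For $\alpha<1$ its domain is $y<1/(1-\alpha)$. Consider a backup with reference $\rho$ and input $q$. The optimality conditions for (2) show that the new policy is
$$\rho'(a)=\rho(a)\,r\big((q(a)-\theta)/\tau\big),\tag{4}$$
where $\theta$ normalizes $\rho'$. As $r$ is increasing where it is positive and $r(0)=1$, we have $\min q\le\theta\le\max q$. For $\alpha\le1$, all policies have full support, and we put
$$\varphi(x)=-\log r(-x/\tau)=\begin{cases}x/\tau,&\alpha=1,\\[2pt] \frac1{1-\alpha}\log\big(1+(1-\alpha)x/\tau\big),&\alpha<1.\end{cases}$$

**Lemma 1.** *Let $0<\alpha\le1$, let $V$ be the value of this backup, and let $b$ be any action.*

*(a) We have $\langle\rho,q\rangle\le V\le\langle\rho',q\rangle$ and $V\ge q(b)+(\tau/\alpha)\log\rho(b)$.*

*(b) If $\max q-q(b)\le x$, then $\log\rho(b)$ decreases by at most $\varphi(x)$. If also $q(b)-q(a)\ge x'\ge0$, then $\log(\rho(b)/\rho(a))$ increases by at least $\varphi(x+x')-\varphi(x)$.*

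*Proof.* The upper bound in (a) holds because $D_\alpha\ge0$. For the lower bounds, evaluate (2) at $\rho$ and at the point mass on $b$. The divergence of the point mass is $-\log\rho(b)$ if $\alpha=1$. Otherwise it is
$$\frac{1-\rho(b)^{1-\alpha}}{\alpha(1-\alpha)}\le-\frac1\alpha\log\rho(b).$$
For (b), use (4), the inequality $q(b)-\theta\ge-x$, and the fact that $\log r$ is increasing and convex. ∎

The *drawdown* $\mathrm{dd}(s)$ of a node over a period of the search is the largest amount by which its value at one time exceeds its value at the same or a later time. Values are observed between simulations.

**Lemma 2.** *Let $0<\alpha\le1$. Over any period that starts after the first visit to an internal node $s$, we have $\mathrm{dd}(s)\le\sum_a\mathrm{dd}(sa)$.*

*Proof.* Let $V_k(s)$ and $V_{k'}(s)$, with $k<k'$, be values held in the period. By (4), the update from $\rho_{i-1}$ to $\rho_i$ moves mass only from actions with $q_i(a)<\theta$ to actions with $q_i(a)>\theta$. So there is an auxiliary Markov chain $A_k,\dots,A_{k'-1}$ with $A_i\sim\rho_i$ and $q_i(A_i)\ge q_i(A_{i-1})$ for $k<i<k'$.

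Fix a path of this chain and put $i_0=k$. Given $i_m<k'$, let $b_m=A_{i_m}$, and let $i_{m+1}-1$ be the last index at which the path equals $b_m$. The actions $b_m$ are distinct, and
$$q_{i_{m+1}}(b_m)\ge q_{i_m}(b_m)-\mathrm{dd}(sb_m).$$
If $i_{m+1}<k'$, then also $q_{i_{m+1}}(b_{m+1})\ge q_{i_{m+1}}(b_m)$. Chaining these inequalities gives
$$q_{k'}(A_{k'-1})\ge q_k(A_k)-\sum_a\mathrm{dd}(sa).$$
Take expectations over the chain, and use $V_{k'}(s)\ge\langle\rho_{k'-1},q_{k'}\rangle$ and $V_k(s)\le\langle\rho_k,q_k\rangle$. ∎

**Lemma 3.** *Fix $\delta\in(0,1]$ and finitely many families $(B_s)_s$ of Borel subsets of $\mathbb R$ indexed by the nodes. Let $n^{1/4}\le u\le n$ and $M=C_0u^{1/\beta}$, with $C_0$ large. For large $n$, there is an event $G$ of probability at least $1-Ce^{-u}$ on which the following hold at all nodes. The constants do not depend on $u$.*

*(a) All evaluations $X_{s,k}$ and values $V_k(s)$ with $k\le n$ lie in $[-M,M]$. Also, $|V_k(\ell)-\mu_\ell|\le\delta$ for all leaves and all $k\ge Cu$.*

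*(b) If $t\ge u$ and $CLt\le k\le n$, then after $k$ visits to $s$ each child has had at least $t$ visits. If $s$ has height $h$ and $CuL^h\le k\le n$, then from visit $k$ on, every node below $s$ has been visited and every leaf below $s$ is within $\delta$ of its mean.*

*(c) Take one of the fixed families and $t\ge u$. Suppose that each child $sa$ has $V_i(sa)\in B_{sa}$ for at most $t$ indices $i\le n$. Put $S_k=\{a:q_k(a)\in B_{sa}\}$. Then $S_k\neq\emptyset$ for at most $CLt$ indices $k\le n$, and $\rho_k(S_k)\ge\frac12$ for at most $Ct$ of them.*

*Proof.* The bound on evaluations follows from Assumption 1 and a union bound. It passes to values because a backup lies between the smallest and largest input. The bound on leaf means follows from Chernoff's inequality, since $\beta\ge1$.

Let $S'_k$ be sets of actions determined before visit $k$ to $s$. The process
$$\exp\sum_{k\le m}\Big(\tfrac12\pi_k(S'_k)-\mathbf 1\{a_k\in S'_k\}\Big)$$
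is a supermartingale, because $1-(1-e^{-1})p\le e^{-p/2}$. By the maximal inequality, with probability at least $1-e^{-u}$,
$$\sum_{k\le m}\mathbf 1\{a_k\in S'_k\}\ge\frac12\sum_{k\le m}\pi_k(S'_k)-u\quad\text{for all }m.\tag{5}$$
We include (5) in $G$ for every node, for $S'_k=\{a\}$ and for $S'_k=S_{k-1}$. This is a bounded number of choices.

Every action has probability at least $c/L$ on the first $n+1$ visits. This gives the first claim in (b). The second follows by induction on $h$, together with (a).

For (c), each choice $a_{k+1}\in S_k$ moves a child past an index at which its value lies in $B_{sa}$, or past its initial unreached state. So there are at most $K(t+1)$ such choices with $k\le n$. Now apply (5). We have $\pi_{k+1}(S_k)\ge c/L$ if $S_k\ne\emptyset$, and $\pi_{k+1}(S_k)\ge1/K$ if $\rho_k(S_k)\ge\frac12$. ∎

## Appendix B. Relative Entropy Regularization

Here $\alpha=1$. Lemma 4 limits the total effect of outliers. Lemma 5 shows that a node rarely mixes children of different values. Lemma 6 describes the values of stable policies. Lemma 7 combines these facts: each further factor $\log n$ of time rules out one more order of instability. The lower bound is then an explicit construction.

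### B.1 Upper Bound in Theorem 1

Put $\eta=(D+1+2K^D)\delta$, and choose $\delta$ so small that $4\eta<\Delta$. We work on $G$, with the families of sets used in Lemmas 4 and 7. Define
$$t_j=uML^j.$$
For large $n$, $t_0$ exceeds any fixed multiple of $uL^D$ and of $ML$. By Lemma 3(b), after $t_0$ visits to $s$ every leaf below it stays within $\delta$ of its mean. Lemma 1(a), and Lemma 2 applied level by level, then give
$$\min_{\ell\text{ below }s}\mu_\ell-\delta\le V_k(s)\le v(s)+\delta,\qquad V_{k'}(s)\ge V_k(s)-2K^D\delta\tag{6}$$
for $t_0\le k\le k'\le n$.

**Lemma 4.** *For every internal node $s$, action $a$ and $m\le n$,*
$$\sum_{k\le m}|V_k(s)|\le C(m+t_0),\qquad\sum_{k\le m}|q_k(a)|\le C(m+t_1).$$

*Proof.* Let $H_h=\max_\ell|\mu_\ell|+1+h\tau\log2$. We claim that a node of height $h$ has $|V_k|>H_h$ for at most $Cu$ indices $k\le n$. For leaves this is Lemma 3(a).

At height $h\ge1$, put $S_k=\{a:|q_k(a)|>H_{h-1}\}$. By induction and Lemma 3(c), we have $\rho_k(S_k)\ge\frac12$ for at most $Cu$ indices. Let $k\ge1$.

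If $V_k>H_h$, the second formula in (3) shows that the actions outside $S_k$ have $\rho_k$-mass at most $\frac12$. So $\rho_k(S_k)\ge\frac12$.

If $V_k<-H_h$, the first formula in (3) gives $\rho_{k-1}(S_k)\ge\frac12$. Then either $\rho_{k-1}(S_{k-1})\ge\frac12$, or visit $k$ gave a child a new value outside $[-H_{h-1},H_{h-1}]$. The latter happens at most $Cu$ times, by induction. This proves the claim.

By Lemma 3(c), also $|q_k(a)|>H_{h-1}$ for at most $CLu$ indices. Each exceptional term in either sum is at most $M$. ∎

**Lemma 5.** *Call visit $k$ to $s$ mixed if the actions with $|q_k(a)-V_k(s)|>\delta$ have $\rho_k$-mass at least $\frac12$. At most $CML$ of the first $n$ visits are mixed.*

*Proof.* Put $d_k=\sum_a(q_{k-1}(a)-q_k(a))_+$. For $k\ge1$, Lemma 1(a) and (2) give
$$V_{k+1}(s)\ge\langle\rho_k,q_k\rangle-d_{k+1}=V_k(s)+\tau D_1(\rho_k\|\rho_{k-1})-d_{k+1}.\tag{7}$$
For a non-root node, let $W(s)=\sum_{k=1}^n(V_{k-1}(s)-V_k(s))_+$. At a leaf, $W\le\sum_{k\le n}2M/(k+1)\le CML$. At an internal node,
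$$\sum_{k\le n}d_k\le\sum_a\big(M+W(sa)\big),$$
and (7) gives $W(s)\le2M+\sum_{k\le n}d_k$. By induction on the height, $\sum_{k\le n}d_k\le CML$ at every internal node. Summing (7) now yields
$$\sum_{k<n}D_1(\rho_k\|\rho_{k-1})\le CML.$$
With $y_a=(q_k(a)-V_k(s))/\tau$, equation (3) gives
$$D_1(\rho_k\|\rho_{k-1})=\sum_a\rho_k(a)\,(y_a+e^{-y_a}-1).$$
All terms are nonnegative, and on a mixed visit their sum is at least a positive constant. ∎

Let $Y_j(s)$ be the set of values of $j$-stable policies of the subtree rooted at $s$. It contains $v(s)$. At a leaf it is $\{\mu_\ell\}$, and $Y_0(s)$ consists of all leaf means below $s$.

**Lemma 6.** *For $j\ge1$ and internal $s$, put $z_j(s)=\max_a\min Y_{j-1}(sa)$. Then*
$$Y_j(s)=\Big\{y\in\bigcup_aY_j(sa):y\ge z_j(s)\Big\}.$$

*Proof.* A policy that selects $b$ at $s$ is $j$-stable exactly when it is $j$-stable below $sb$, it is $(j-1)$-stable below every other child, and no other child has a larger value than $sb$. The policies in the different subtrees can be chosen independently. The condition $y\ge\min Y_{j-1}(sb)$ is automatic, because $Y_j(sb)\subseteq Y_{j-1}(sb)$. ∎

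**Lemma 7.** *For each $0\le j\le D$ there is a constant $C_j'$ such that, at every node,*
$$V_k(s)\ge\min Y_j(s)-\eta\qquad\text{for }C_j't_j\le k\le n.$$

*Proof.* The case $j=0$ is (6). Let $j\ge1$ and assume the result for $j-1$.

*Step 1: the value nearly reaches $z_j(s)$.* Fix an internal node $s$ and an action $a$ attaining $z_j(s)$. By the induction hypothesis and Lemma 3(b), we have $q_i(a)\ge z_j(s)-\eta$ for $Ct_j\le i\le n$. Lemma 4 bounds the earlier terms, so
$$\sum_{i=1}^kq_i(a)\ge k\,(z_j(s)-\eta)-Ct_j\qquad(k\le n).$$
Iterating (3) and using $\rho_k(a)\le1$ gives
$$\sum_{i=1}^kV_i(s)\ge\sum_{i=1}^kq_i(a)-\tau\log K.$$
For $t_0\le k\le n$, Lemma 4 and (6) give
$$\sum_{i=1}^kV_i(s)\le k\,(V_k(s)+\eta)+Ct_0.$$
Combining the three inequalities and enlarging $C$, we obtain
$$V_k(s)\ge z_j(s)-3\eta\qquad\text{for }Ct_j\le k\le n.\tag{8}$$

*Step 2: the value is usually close to $Y_j(s)$.* We show by induction on the height $h$ that $V_k(s)$ is within $(h+1)\delta$ of $Y_j(s)$ for all but $Ct_j$ indices $k\le n$. For leaves this is Lemma 3(a).

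At an internal node, let $S_k$ be the set of actions $a$ for which $q_k(a)$ is farther than $h\delta$ from $Y_j(sa)$. Discard the indices that are too small for (8), the mixed visits, and the indices with $\rho_k(S_k)\ge\frac12$. By Lemmas 5 and 3(c), at most $Ct_j$ indices are discarded.

For each remaining $k$, some action $a\notin S_k$ has $|q_k(a)-V_k(s)|\le\delta$. So $V_k(s)$ is within $(h+1)\delta\le\eta$ of some $y\in Y_j(sa)$. By (8), $y\ge z_j(s)-4\eta$. Both $y$ and $z_j(s)$ are leaf means, and $4\eta<\Delta$, so $y\ge z_j(s)$. Lemma 6 gives $y\in Y_j(s)$.

*Step 3: the value cannot fall back.* By Step 2, some index between $t_0$ and $C_j't_j$ has value at least $\min Y_j(s)-(D+1)\delta$, if $C_j'$ is large and $C_j't_j\le n$. The second inequality in (6) completes the proof. ∎

To prove the upper bound, note that $\min Y_\kappa>v^*-\xi$ at the root. Choose $\delta<\xi$ so small that also $\min Y_\kappa-\eta>v^*-\xi$. Take $u=c(n/L^\kappa)^{\beta/(\beta+1)}$, with $c$ so small that $C_\kappa't_\kappa\le n$. Lemma 7 and (6) then give $|V_n-v^*|\le\xi$ on $G$. ∎

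### B.2 Lower Bound in Theorem 1

By the definition of $\kappa$, some $(\kappa-1)$-stable policy $\psi$ has a value $y<v^*-\xi$. Choose $\delta\le1$ with
$$(D+1)\delta<\min\{\Delta/4,\ v^*-\xi-y\}.$$

Call a node *open* if its path from the root has no improving edge. Call it *blocked* if its parent is open and the edge into it is improving. Let $d(s)$ count the unselected edges on the path to $s$, and put
$$n_s=n\,(9\epsilon K/L)^{d(s)}.$$
The parent $s$ of a blocked node has $d(s)\ge\kappa-1$, so $n_s\le Cn/L^{\kappa-1}$. In this subsection, set
$$u=(n/L^\kappa)^{\beta/(\beta+1)},\qquad T=\lceil uL\rceil,\qquad M=C_1u^{1/\beta},$$
where $C_1$ is chosen last. Then $TM\ge C_1n/L^{\kappa-1}$.

**Evaluations.** For large constants $H\ge\max_\ell|\mu_\ell|+1$ and $k_0$, we impose two conditions.

- **(E1)** Every blocked node has first evaluation at most $-M$.
- **(E2)** The evaluation of every other internal node lies in $[-H,H]$. Every unblocked leaf has $|V_k(\ell)|\le H$ for all $k$, and $|V_k(\ell)-\mu_\ell|\le\delta$ for $k\ge k_0$. Every blocked leaf has $\sum_{i=1}^kX_{\ell,i}\le k(\mu_\ell+\delta)+H$ for all $k$.

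These events are independent. The first has probability at least $e^{-CM^\beta}$. By the strong law of large numbers, the second has probability at least $\frac12$ when $H$ and $k_0$ are large. For large $n$, they imply that a blocked leaf never exceeds $\mu_\ell+\delta$, and that no value in the tree exceeds $H$.

**Actions.** At an open internal node $s$, write $b=\psi(s)$. We realize (1) with variables $F_k$ and $U_k$ that are independent of each other, across visits and nodes, and of the evaluations. The variable $F_k$ equals each action with probability $\lambda_k/K$, in which case that action is taken. Otherwise $F_k=0$, and a uniform variable $U_k$ draws from $\rho_{k-1}$, giving $b$ when $U_k\le\rho_{k-1}(b)$.

Working upwards from the leaves, we impose conditions under which every open node $s$ of height $h$ satisfies
$$V_k(s)\ge-H_s\quad(k\le n_s),\qquad|V_k(s)-v^\psi(s)|\le(h+1)\delta\quad(k_s\le k\le n_s).\tag{9}$$
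The positive constants $H_s$ and $k_s$ will not depend on $n$ or $C_1$. For leaves, (9) follows from (E2).

Suppose that (9) holds for the open children of $s$, which include $sb$. Put $w_k=(1+C_se^{-c_sk})^{-1}$, with constants specified below. We require the following.

1. The first $k_1$ values of $F$ send one simulation to each child, and then $k_{sa}$ more to each open child $sa$. Here $k_1$ is the resulting constant.
2. $F_k\in\{0,b\}$ for $k_1<k\le T$.
3. $U_k\le w_{k-1}$ for all $k>k_1$.
4. $F_k\ne0$ for at most $2\sum_{k\le n_s}\lambda_k$ indices $k$ with $T<k\le n_s$.

These four events are independent. Conditions 1 and 3 have probability bounded away from zero, since $\prod_kw_k>0$. Condition 4 has probability at least $\frac12$, by Markov's inequality. Condition 2 has probability at least
$$\prod_{k\le T}\Big(1-\frac{K-1}{K}\lambda_k\Big)\ge e^{-CT/\log T}.$$

We now show by induction on $k\le n_s$ that $\rho_k(b)\ge w_k$. Assume this for smaller indices. By condition 3, every visit so far with $F=0$ has gone to $b$. Each other child has therefore been reached at most
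$$k_1+2\sum_{i\le n_s}\lambda_i\le9\epsilon Kn_s/L$$
times, for large $n$. So (9) applies to all open children up to the present visit.

For $a\ne b$, let $Z_i(a)=\log(\rho_i(b)/\rho_i(a))$. By (3), its increment on visit $i$ is $(q_i(b)-q_i(a))/\tau$. For $i\le k$ this increment is

- always at least $-(H+H_{sb})/\tau$;
- at least $\Delta/(2\tau)$ if $sa$ is open and $i>k_1$, because $v^\psi(sa)\le v^\psi(s)-\Delta$;
- at least $M/(2\tau)$ if $sa$ is blocked and $k_1<i\le T$, because that child still holds its first evaluation.

If $s$ has a blocked child, a large $C_1$ makes $TM$ exceed any given multiple of $n_s$. In all cases we get $Z_k(a)\ge ck-C$, where $c$ and $C$ depend only on $\Delta,\tau,H,H_{sb}$ and $k_1$. This fixes $c_s$ and $C_s$ so that $\rho_k(b)\ge w_k$, and closes the induction on $k$.

Lemma 1(a) now gives
$$q_k(b)+(\tau/\alpha)\log w_{k-1}\le V_k(s)\le q_k(b)+(H+H_{sb})(1-w_k).$$
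This proves (9) at $s$.

At the root, $n_s=n$, so (9) gives $V_n<v^*-\xi$. All the conditions together have probability at least
$$c\exp\{-C(M^\beta+T/\log T)\}.\tag{10}$$
Since $\log T\ge cL$, this is at least $e^{-Cu}$. ∎

### B.3 Proof of Theorem 2

Each child $s$ of the root has $Y_{D-1}(s)=\{v(s)\}$. Take $u=c(n/L^D)^{\beta/(\beta+1)}$ with $c$ small. On $G$, Lemmas 7 and 3(b), together with (6), put every $q_n(a)$ within $\eta<\Delta/4$ of the optimal value of that child. Hence $\hat a_n=a^*$.

For the lower bound, apply Section B.2 to the chain policy of Section 4.1, with $\xi<v^*-m_0$. Since $D\ge2$, the node $s_1$ is open. By (9), at the root,
$$q_n(a^*)\le m_1+D\delta<m_0-D\delta\le q_n(b).$$
So $\hat a_n\ne a^*$ on the constructed event. On the same event, $\rho_n(b)\ge w_n$, and $w_n\to1$. ∎

### B.4 Proof of Theorem 3

Let $\mu_1>\mu_2$, $T=\lceil n^{\beta/(\beta+1)}\rceil$ and $M=C_1T^{1/\beta}$. Condition on evaluations that satisfy (E1) and (E2), with leaf 1 blocked and $\delta<\mu_1-\mu_2-\xi$.

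The first simulation chooses action 1 with probability $\frac12$. Until that action is chosen again, $q_k(1)<q_k(2)$ and so $\rho_k(2)\ge\frac12$. Action 2 then has probability at least $\frac12$, whatever the exploration rate. Thus, with conditional probability at least $2^{-T}$, the first $T$ actions are $1,2,\dots,2$. In that case, for large $C_1$,
$$\tau\log\frac{\rho_n(2)}{\rho_n(1)}\ge T(M-H)-2Hn\ge n.$$
Hence $V_n\le\langle\rho_n,q_n\rangle\le\mu_2+\delta+o(1)$. The total probability is at least $2^{-T-1}e^{-CM^\beta}\ge e^{-CT}$. ∎

## Appendix C. $\alpha$-divergence Regularization

### C.1 Proof of Theorem 5

**(a)** Choose $\delta\le1$ with $(D+1)\delta<\min\{\xi,\Delta/4\}$, and work on the event $G$ of Lemma 3. We claim that a node of height $h$ satisfies
$$|V_k(s)-v(s)|\le(h+1)\delta\qquad\text{for }CuL^{h+1}\le k\le n.\tag{11}$$
For leaves this follows from Lemma 3(a). Let $s$ be internal, with optimal action $b$. By induction and Lemma 3(b), all its children are within $h\delta$ of their optimal values from visit $k'=\lceil CuL^{h+1}\rceil$ to visit $n$.

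We apply Lemma 1(b) to three periods. On each of the first $CuL^h$ visits, $\log\rho(b)$ loses at most $\varphi(2M)\le CL$. After these visits, all values below $s$ are bounded by a constant, by Lemma 3(b), so it loses at most $C$ per visit. Hence
$$\log\rho_{k'}(b)\ge-CuL^{h+1}.$$
After visit $k'$, the log-odds of $b$ against each other action rise by at least $c$ per visit. After a further $CuL^{h+1}$ visits, $\rho_k(b)=1-o(1)$, and Lemma 1(a) gives (11).

Taking $u=cn/L^{D+1}$ with $c$ small proves (a).

**(b)** Use the construction of Section B.2 for the chain policy. The only blocked node is the best leaf, and its parent has $n_s\le Cn/L^{D-1}$. This time take
$$M=n^{1/(2\beta)},\qquad T=\lceil C_1n/L^D\rceil,$$
and decrease $\delta$ so that $v^*-m_{D-1}+2\delta<\tau/(1-\alpha)$. Only the bound $Z_k(a)\ge ck-C$ needs a new proof.

Apply Lemma 1(b) with $x=H+H_{sb}$. For $k\le k_1$, we have $Z_k(a)\ge\log\rho_k(b)\ge-C$. After visit $k_1$, the increment for an open child is at least $\varphi(x+\Delta/2)-\varphi(x)>0$. For the blocked leaf and $k_1<i\le T$, it is at least $\varphi(x+M/2)-\varphi(x)\ge cL$.

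It remains to treat the blocked leaf $sa$ for $i>T$. Write $y_a=(q_i(a)-\theta)/\tau$, and define $y_b$ likewise. By (4), $r(y_b)\le1/w_{i-1}=1+o(1)$, so $y_b\le o(1)$. Therefore
$$y_a\le\frac{v^*-m_{D-1}+2\delta}{\tau}+o(1),$$
which stays below $1/(1-\alpha)$ by a fixed margin. So $r(y_a)\le C$. Also $r(y_b)\ge e^{-\varphi(x)}$, and the increment is at least $-C$.

For large $C_1$, the gain $cL(T-k_1)$ exceeds any given multiple of $n_s$. This gives $Z_k(a)\ge ck-C$. The rest of Section B.2 is unchanged, and (10) is at least $\exp(-Cn/L^{D+1})$.

**(c)** Fix a leaf $\ell$. At each internal node on the path to $\ell$, let $b$ be the action along the path. Require that the first $K-1$ visits go to the other children, once each, and that each of them returns at most $-\tau K^{\alpha-1}/(\alpha-1)$. This event has positive probability.

On each of these visits $q(b)=0=\max q$, so $\rho(b)$ stays at least $1/K$. By (4), $r(-\theta/\tau)\le K$, that is,
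$$\theta\ge-\tau\,\frac{K^{\alpha-1}-1}{\alpha-1}.$$
The child just evaluated thus has $(q(a)-\theta)/\tau\le-1/(\alpha-1)$. Its regularized probability becomes zero and stays zero.

After these visits, each node on the path copies the value of its child on the path. The leaf $\ell$ is sampled infinitely often, so $V_n\to\mu_\ell$ almost surely on this event. ∎

### C.2 Proof of Theorem 4

Take $u=n^{1/4}$ in Lemma 3, and let $s$ be an internal node with optimal action $b$. On $G$, all children of $s$ are within $\Delta/4$ of their optimal values from visit $k'=\lceil CuML^{D+1}\rceil$ to visit $n$. For $\alpha=1$ this follows from Lemma 7 with $j=D$, (6) and Lemma 3(b). For $\alpha<1$ it follows from (11) and Lemma 3(b).

By Lemma 1(b), the first $k'$ visits lower $\log\rho(b)$ by at most
$$2Mk'/\tau=O(n^{3/4}L^{D+1})=o(n).$$
Each later visit raises the log-odds of $b$ against every other action by at least $c$. Hence, at every internal node,
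$$\mathbb P\big(1-\rho_n(b)>e^{-cn}\big)\le Ce^{-n^{1/4}}.\tag{12}$$
In particular, $\sum_k\mathbb E[1-\rho_k(a^*)]<\infty$ at the root. The regret formula now follows from (1).

By (12) and the Borel–Cantelli lemma, almost surely $1-\rho_k(b)\le e^{-ck}$ for all large $k$, at every internal node. Since $\lambda_k\to0$, the strong law for martingales shows that the fraction of visits going to $b$ tends to one. So the number $N_n$ of evaluations of the best leaf satisfies $N_n/n\to1$ almost surely.

All values are almost surely bounded. Lemma 1(a), applied along the optimal path, therefore shows that $V_n$ differs from the mean of these $N_n$ evaluations by $O(e^{-cn})$, almost surely. Anscombe's theorem (1952) states that the central limit theorem for i.i.d. variables of finite variance remains valid at random sample sizes $N_n$ with $N_n/n\to1$ in probability. It gives the normal limit. ∎
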